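\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dm}{d_{\max}}
\newcommand{\Kb}{\bar K}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bounding the High Frequency Energy of\\ Eigenvector Products on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bound for reference set maximum mean discrepancy rests on the conjecture that products of low frequency eigenvectors of a data kernel have low frequency. We settle this conjecture for the Gaussian kernel, with no manifold, density or sampling assumption. In fixed dimension it holds in a sharp form: on every data set and at every bandwidth, the frequency of a product is at most the sum of the two frequencies, up to a Gaussian tail. The residual in the error bound at spectral cutoff $\lambda$ is then of order $\lambda^{1/4}$ in the worst case, up to logarithms. In high dimension the conjecture fails for the kernel matrix, and we determine the rate at which it deteriorates. For the lazy random walk, however, it holds uniformly in the dimension whenever the maximum degree is a fixed fraction of its largest possible value. The worst residual is then $\lambda^{\Theta(1/\log\log(1/\lambda))}$, and without the degree condition there is no decay.
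\end{abstract}

\section{Introduction}

This paper decides when the pointwise product of two low frequency eigenvectors of a Gaussian kernel matrix again has low frequency. Cloninger \cite{C} conjectured that it does, and his error bound for reference set kernel maximum mean discrepancy (MMD) relies on that conjecture. We answer the question for arbitrary data. The answer depends on the dimension, and on whether frequency is measured by the kernel or by its lazy random walk.

The MMD \cite{G} compares two samples $X,Y\subset\R^d$ through a kernel on the pooled data $Z=X\cup Y$. Let $N=|Z|$, with repeated points allowed, and let $k(x,y)=e^{-|x-y|^2/2}$. Rescaling the data accounts for any other bandwidth. We also write $k$ for the $N\times N$ kernel matrix and $K=k^2$ for its matrix square. Products of vectors are pointwise, and $\|\cdot\|$ is the Euclidean norm. With $n=\min(|X|,|Y|)$, the statistic built from $K$ is
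\[
\MMD^2=\frac1N\sum_{z\in Z}f(z),\qquad f=\frac N{n^2}(ku)^2,\qquad u=n\Big(\frac{\one_X}{|X|}-\frac{\one_Y}{|Y|}\Big).
\]
A reference set \cite{CCC,C} replaces this average by $\MMD_a^2=\sum_z a_zf(z)$, where $a$ is a probability vector with small support. To bound the error, put $D=K\one$ and $\dm=\max_zD_z$, and define the normalized kernel and the lazy random walk by
\[
\Kb=K/\dm,\qquad P=\Kb+\diag(\theta),\qquad \theta_z=1-D_z/\dm .
\]
For $A\in\{\Kb,P\}$, let $\Pi^A_\lambda$ project onto the eigenvectors of $A$ with eigenvalue at most $\lambda$. The argument of \cite{C}, which builds on \cite{LS}, gives
\begin{equation}\label{eq:source}
|\MMD_a^2-\MMD^2|\le\frac{\|f\|}{\lambda}\Big(\|Pa\|^2-\frac1N\Big)^{1/2}+\big(\|a\|+N^{-1/2}\big)\|\Pi^P_\lambda f\|.
\end{equation}
The last factor is assumed in \cite{C} to be small. Since $f$ is a square, this is an assumption about triple products of eigenvectors, and the evidence given for its main part is numerical.

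Triple products are well understood on smooth manifolds. Following \cite{Sa,FM}, it was shown in \cite{LSS} that a product of Laplace eigenfunctions is well approximated by eigenfunctions of slightly higher frequency, and in \cite{W,WXZ} that the coefficients decay rapidly when the frequencies violate the triangle inequality. The rate of decay is tied to the regularity of the manifold \cite{GS}. These results use the differential structure, which a data set lacks. On graphs, there is the numerical study \cite{CS} and an analysis of exactly sparse products \cite{SS}. The Leibniz inequality for the Dirichlet form holds on every graph, but the bound it gives does not tend to zero with $\lambda$. When the data form a lattice, the eigenvectors are characters, and the inequality of \cite{RS} bounds the eigenvalue of a product from below. The closest work in method is that of Belkin \cite{B}, who used approximation theory to obtain spectral bounds for smooth kernels that do not depend on the data measure. We take that point of view from him.

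The main question is how large the normalized residual
\[
\varepsilon_A(\lambda)=\frac{\|\Pi_\lambda^A(ku)^2\|}{\dm\sqrt N}
\]
can be. If $\tau^2=\|ku\|^2/(N\dm)$ denotes the statistic rescaled to $[0,1]$, then $\|\Pi_\lambda^Af\|\le\varepsilon_A(\lambda)\tau^{-2}\|f\|$ by the Cauchy--Schwarz inequality. Let $\cE_A(\lambda;d,\delta)$ be the supremum of $\varepsilon_A(\lambda)$ over all $X,Y\subset\R^d$ with $\dm\ge\delta N^2$. The value $d=\infty$ means that all dimensions are allowed. The degree condition is mild: if the bandwidth is the median pairwise distance, then every data set has $\dm\ge(\one^Tk\one/N)^2\ge N^2/(4e)$. With $L=\log(1/\lambda)\ge1$, the answer is as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
& Kernel $\Kb$ & Lazy walk $P$\\
\midrule
$d\ge2$ fixed, $\delta=0$ & $\lambda^{1/4}$ up to logarithms & $\lambda^{1/4}$ up to logarithms\\
$d$ growing, $0<\delta\le1/16$ fixed & $\exp\big(-\Theta(L/\log(2+d/L))\big)$ & the same upper bound\\
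$d=\infty$, $0<\delta\le1/16$ fixed & no decay & $\exp\big(-\Theta(L/\log L)\big)$\\
$d=\infty$, $\delta=0$ & no decay & no decay\\
\bottomrule
\end{tabular}
\end{center}

In Section \ref{sec:fixed} we prove that frequencies obey the triangle inequality on every data set in $\R^d$, and we bound the residual. Section \ref{sec:high} treats high dimension and gives an unconditional error bound for reference sets. Qualitatively, the obstruction in high dimension is a radial factor that the degree of a point records, and this is why the lazy walk behaves better than the kernel. The examples in Section \ref{sec:examples} prove all of the lower bounds.

\section{Frequency Bounds for Pointwise Products}\label{sec:fixed}

We first fix a notion of frequency. Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ be the eigenvalues of $k$, with orthonormal eigenvectors $\psi_j$. These are also eigenvectors of $K$, and $\sigma_1^2\le\dm\le N^2$. The \emph{frequency} of $\psi_j$ is
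\[
\omega_j=\sqrt{2\log(\sigma_1/\sigma_j)}\in[0,\infty].
\]
We write $\Pi_{>\omega}$ for the projection onto frequencies above $\omega$.

Our tool is the reproducing kernel Hilbert space $H$ of $k$ on all of $\R^d$. By \cite{SHS}, it consists of the restrictions of the entire functions for which the first expression below is finite, and
\begin{equation}\label{eq:H}
\|g\|_H^2=\pi^{-d}\iint|g(x+iy)|^2e^{-2|y|^2}\,dx\,dy=\int\frac{|\tilde g(\xi)|^2}{\gamma(\xi)}\,d\xi=\sum_{j\ge0}j!\,\|p_j\|^2 .
\end{equation}
Here $\gamma$ is the standard Gaussian density, the $p_j$ are symmetric tensors, and
\[
g(x)=\int\tilde g(\xi)e^{i\xi\cdot x}\,d\xi=e^{-|x|^2/2}\sum_j\ip{p_j}{x^{\otimes j}}.
\]
The norm is translation invariant. A vector $kv$ extends to the function $\sum_zv_zk(\cdot,z)$, which has $\widetilde{kv}=\hat v\gamma$ with $\hat v(\xi)=\sum_zv_ze^{-i\xi\cdot z}$, and $\|kv\|_H^2=\ip v{kv}$. The reproducing property gives
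\begin{equation}\label{eq:CS}
|g(x)|\le\|g\|_H,\qquad |\ip wg|=\Big|\sum_zw_zg(z)\Big|\le\|g\|_H\,\ip w{kw}^{1/2}.
\end{equation}
In this section, $C$ denotes constants that depend only on $d$, unless stated otherwise.

\begin{lemma}\label{lem:w}
If $w$ is a unit vector in the range of $\Pi^{\Kb}_\lambda$ or $\Pi^P_\lambda$, then $\ip w{kw}\le\sqrt{\lambda\dm}$. In the second case, also $\sum_z\theta_zw_z^2\le\lambda$.
\end{lemma}

\begin{proof}
Both summands of $P$ are positive semidefinite, and $\ip w{kw}^2\le\|kw\|^2=\dm\ip w{\Kb w}$.
\end{proof}

Next we truncate the kernel in Fourier space. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\rho\ge2$ put
\[
k_\rho(x,z)=\int\chi(|\xi|-\rho)\,\gamma(\xi)\,e^{i\xi\cdot(x-z)}\,d\xi .
\]

\begin{lemma}\label{lem:cut}
For all $x,y\in\R^d$ and $\rho\ge2$, we have $\sum_{z\in Z}k(x,z)\le C\sigma_1$ and
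\begin{align}
\sum_{z\in Z}|k(x,z)-k_\rho(x,z)|&\le C\sigma_1\,\rho^Ce^{-(\rho-1)^2/2},\label{eq:tail}\\
\sum_{z\in Z}|k_\rho(x+iy,z)|&\le C\sigma_1\,(\rho+|y|)^C\max_{0\le t\le\rho}e^{t|y|-t^2/2}.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Testing $k$ on an indicator vector shows that a set of diameter $1$ contains at most $e^{1/2}\sigma_1$ data points. Hence $\sum_z(1+|x-z|)^{-d-1}\le C\sigma_1$, which gives the first claim.

By integration by parts, $|\int h(\xi)e^{i\xi\cdot x}d\xi|$ is at most $C(1+|x|)^{-d-1}$ times the largest $L^1$ norm of a derivative of $h$ of order at most $d+1$. For \eqref{eq:tail}, take $h=(1-\chi(|\xi|-\rho))\gamma(\xi)$, which is supported in $|\xi|\ge\rho-1$. For \eqref{eq:growth}, take $h=\chi(|\xi|-\rho)\gamma(\xi)e^{-\xi\cdot y}$, which is supported in $|\xi|\le\rho$. The derivatives of the cutoff are bounded uniformly in $\rho$, and those of the exponentials contribute only polynomial factors.
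\end{proof}

We can now prove the triangle inequality for frequencies. The norm $\|\cdot\|_\infty$ is the maximum over the data.

\begin{theorem}\label{thm:triangle}
For every finite data set in $\R^d$, all $\omega_i\le\omega_j<\infty$ and all $s\ge0$,
\[
\big\|\Pi_{>\omega_i+\omega_j+s}(\psi_i\psi_j)\big\|\le Ce^{-s^2/72}\,\|\psi_i\|_\infty\|\psi_j\| .
\]
More generally, let $0\le\alpha\le\beta$, and let $F=kv_1$ satisfy $\|F\|_\infty\le1$ and $\sigma_1\|v_1\|_\infty\le e^{\alpha^2/2}$. If $g$ and $w$ are unit vectors with $\Pi_{>\beta}\,g=0$ and $\ip w{kw}\le\sigma_1e^{-(\alpha+\beta+s)^2/2}$, then $|\ip w{Fg}|\le Ce^{-s^2/72}$.
\end{theorem}

\begin{proof}
The first claim follows from the second with $F=\psi_i/\|\psi_i\|_\infty$. Since $|\ip w{Fg}|\le1$, we may assume that $r=s/3\ge4$. Put $\alpha'=\alpha+r$ and $\beta'=\beta+r$. Write $g=kv_2$ with $\Pi_{>\beta}v_2=0$, so that both $\|v_2\|$ and $\ip{v_2}{kv_2}$ are at most $e^{\beta^2/2}/\sigma_1$. Define the bandlimited functions
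\[
F_0=k_{\alpha'}v_1,\qquad g_0=k_{\beta'}v_2 .
\]

We first compare $Fg$ and $F_0g_0$ on the data. Since $(\alpha'-1)^2-\alpha^2\ge r\alpha'/2$, \eqref{eq:tail} gives
\[
\|F-F_0\|_\infty\le C(\alpha')^Ce^{-r\alpha'/4}\le Ce^{-r^2/8}.
\]
In particular $\|F_0\|_\infty\le C$. By Schur's test, \eqref{eq:tail} also bounds the operator norm of the symmetric matrix $k-k_{\beta'}$, so $\|g-g_0\|\le Ce^{-r^2/8}$ in the same way. Therefore
\begin{equation}\label{eq:close}
\|Fg-F_0g_0\|\le\|F-F_0\|_\infty\|g\|+\|F_0\|_\infty\|g-g_0\|\le Ce^{-r^2/8}.
\end{equation}

Now we bound $F_0g_0$ in $H$. The first formula in \eqref{eq:H}, the bound \eqref{eq:growth} for $F_0$, and Plancherel's theorem for $g_0(\cdot+iy)$ give
\[
\|F_0g_0\|_H^2\le Ce^{\alpha^2}\int_{|\eta|\le\beta'}|\tilde g_0(\eta)|^2\int(\alpha'+|y|)^C\max_{0\le t\le\alpha'}e^{2(t+|\eta|)|y|-t^2-2|y|^2}\,dy\,d\eta .
\]
Because $t\le\alpha'\le\beta'$ and $|\eta|\le\beta'$, the exponent satisfies
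\[
\frac{|\eta|^2}2+t|\eta|-\frac{t^2}2-2\Big(|y|-\frac{t+|\eta|}2\Big)^2\le\frac{|\eta|^2}2+\alpha'\beta'-\frac{\alpha'^2}2-2(|y|-\beta')_+^2 .
\]
Integrate in $y$ and use the second formula in \eqref{eq:H}. Since $\|g_0\|_H^2\le\ip{v_2}{kv_2}$, we obtain
\[
\|F_0g_0\|_H^2\le C(\beta')^Ce^{\alpha^2+\alpha'\beta'-\alpha'^2/2}\|g_0\|_H^2\le C(\beta')^C\sigma_1^{-1}e^{(\alpha'+\beta')^2/2}.
\]
Finally $\alpha+\beta+s=\alpha'+\beta'+r$, so \eqref{eq:CS} yields
\[
|\ip w{F_0g_0}|\le C(\beta')^Ce^{-(2r\beta'+r^2)/4}\le Ce^{-r^2/4}.
\]
Adding \eqref{eq:close} completes the proof.
\end{proof}

The constant does not depend on $N$, the bandwidth, the frequencies or any spectral gap. By Lemma \ref{lem:w}, the same bound holds for $\Pi^P_\lambda(\psi_i\psi_j)$ once $\lambda\dm\le\sigma_1^2e^{-(\omega_i+\omega_j+s)^2}$. This covers the mixed triple products that arise in \cite{C}. The theorem also passes to the eigenvectors used in diffusion maps.

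\begin{corollary}\label{cor:rw}
Let $\kappa=k\one$ satisfy $\max\kappa\le\Gamma\min\kappa$. Let $\varphi_j$ be the eigenvectors of $\diag(\kappa)^{-1}k$, with eigenvalues $e^{-\tilde\omega_j^2/2}$. If $\tilde\omega_i\le\tilde\omega_j<\infty$, then the component of $\varphi_i\varphi_j$ along the $\varphi_l$ with $\tilde\omega_l>\tilde\omega_i+\tilde\omega_j+s$ has norm at most $Ce^{-cs^{2/3}}\|\varphi_i\|_\infty\|\varphi_j\|$. Here $C$ and $c>0$ depend only on $d$ and $\Gamma$.
\end{corollary}

\begin{proof}
Normalize $\|\varphi_i\|_\infty=\|\varphi_j\|=1$. Put $q=\kappa/\max\kappa$ and $\omega=\tilde\omega_i+\tilde\omega_j$, and note that $\min\kappa\le\sigma_1\le\max\kappa$. We may assume that $s$ is large. Set $r=s^{1/3}$ and $m=\lfloor s^{2/3}/2\rfloor-1$.

The vectors $F=q\varphi_i$ and $q$ satisfy the hypotheses on $F$ in Theorem \ref{thm:triangle}, with $\alpha=\tilde\omega_i$ and $\alpha=0$ respectively. The vector $g=q\varphi_j$ equals $kv$ with $\sigma_1\|v\|\le e^{\tilde\omega_j^2/2}$, so $\|\Pi_{>\tilde\omega_j+r}\,g\|\le e^{-r^2/2}$. Multiplication by $F$ or by $1-q$ is a contraction. Applying the theorem $l+1$ times therefore gives
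\[
\|\Pi_{>\omega+(l+2)r}\big((1-q)^lFg\big)\|\le C(l+1)e^{-r^2/72}.
\]
Since $q\varphi_i\varphi_j=\sum_{l\ge0}(1-q)^lFg$, splitting the sum at $l=m$ shows that
\[
\|\Pi_{>\omega+s/2}(q\varphi_i\varphi_j)\|\le Cm^2e^{-r^2/72}+\Gamma e^{-m/\Gamma}.
\]
The eigenspaces are orthogonal for the inner product $\ip{\cdot}{q\,\cdot}$. So it suffices to bound $\ip w{q\varphi_i\varphi_j}$ for $w$ in the indicated span with $\ip w{qw}=1$. Such a $w$ has $\|w\|^2\le\Gamma$ and $\ip w{kw}\le\Gamma\sigma_1e^{-(\omega+s)^2/2}$, hence $\|(I-\Pi_{>\omega+s/2})w\|^2\le\Gamma e^{-3s^2/8}$. As $\|q\varphi_i\varphi_j\|\le1$, the claim follows.
\end{proof}

The function $f$ in \eqref{eq:source} contains products of all frequencies at once. The same method bounds it directly.

\begin{theorem}\label{thm:fixed}
For $A\in\{\Kb,P\}$, every finite data set in $\R^d$, and all vectors $v_1,v_2$,
\[
\big\|\Pi^A_\lambda\big((kv_1)(kv_2)\big)\big\|\le C\lambda^{1/4}L^{d/4}\,\dm\|v_1\|_\infty\|v_2\| .
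\]
For $d\ge2$ we have $\frac13\lambda^{1/4}\le\cE_A(\lambda;d,0)\le C\lambda^{1/4}L^{d/4}$.
\end{theorem}

\begin{proof}
Normalize $\|v_1\|_\infty=\|v_2\|=1$, and put $F=kv_1$, $\rho=2+\sqrt L$ and $g_0=k_\rho v_2$. Lemma \ref{lem:cut} gives $|F(x+iy)|\le C\sigma_1e^{|y|^2/2}$ and
\[
\|F\,(kv_2-g_0)\|\le C\sigma_1^2\rho^Ce^{-(\rho-1)^2/2}\le C\dm\lambda^{1/4}.
\]
By \eqref{eq:H} and Plancherel's theorem,
\[
\|Fg_0\|_H^2\le C\sigma_1^2\int_{|\eta|\le\rho}|\hat v_2(\eta)|^2\gamma(\eta)^2\int e^{-2\eta\cdot y-|y|^2}dy\,d\eta\le C\sigma_1^2\int_{|\eta|\le\rho}|\hat v_2(\eta)|^2d\eta .
\]
On the ball $|\eta|\le\rho$, the density of $N(0,\rho^2I)$ is at least $\rho^{-d}/C$. The last integral is therefore at most $C\rho^d\sum_{z,z'}v_2(z)v_2(z')e^{-\rho^2|z-z'|^2/2}$. This matrix is entrywise between $0$ and $k$, so the sum is at most $\sigma_1$. Thus $\|Fg_0\|_H^2\le C\rho^d\dm^{3/2}$, and the first claim follows from \eqref{eq:CS} and Lemma \ref{lem:w}.

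Taking $v_1=v_2=u$, where $\|u\|_\infty\le1$, gives the upper bound on $\cE_A$. The lower bound is proved in Section \ref{ex:circle}.
\end{proof}

\section{Product Energy in High Dimension}\label{sec:high}

The constants above must depend on $d$. Put half of the data at the origin and the other half at the points $\sqrt{2\log2}\,e_z$, where the $e_z$ are orthonormal. Let $\phi$ equal $1$ on the first half and $1/2$ on the second. Then $k-\phi\phi^T$ is diagonal with entries in $[0,1]$. Hence $\sigma_1\sim5N/8$, $\sigma_2\le1$, and $\psi_1$ is asymptotically parallel to $\phi$. But $\phi^2$ is not parallel to $\phi$. So the square of the \emph{leading} eigenvector keeps a fixed share of its energy on eigenvalues of $\Kb$ of size $O(N^{-2})$.

To measure this effect, we reduce to a single function. Put $F_c(x)=e^{-|x-c|^2}$. Since $k(\cdot,y)k(\cdot,y')=e^{-|y-y'|^2/4}F_{(y+y')/2}$,
\begin{equation}\label{eq:reduce}
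|\ip w{(kv_1)(kv_2)}|\le\|v_1\|_1\|v_2\|_1\sup_{c\in\R^d}|\ip w{F_c}| .
\end{equation}
Write $t=|x|^2/2$. By \eqref{eq:H}, the functions $e^{-t}x^\alpha$, indexed by multi-indices $\alpha$, are orthogonal in $H$ with squared norms $\alpha!$. So the radial functions $e^{-t}t^j/j!$ are orthogonal, and
\begin{equation}\label{eq:radial}
\Big\|e^{-t}\frac{t^j}{j!}\Big\|_H^2=\sum_{|\alpha|=j}\ \prod_{i=1}^d4^{-\alpha_i}\binom{2\alpha_i}{\alpha_i}=\binom{d/2+j-1}{j},
\end{equation}
as both sides of the last equality are the coefficient of $s^j$ in $(1-s)^{-d/2}$.

\begin{lemma}\label{lem:laguerre}
For every vector $w$, every $c\in\R^d$ and every integer $m\ge0$,
\[
|\ip w{F_c}|\le3^{-m-1}\|w\|_1+\binom{d/2+m}m^{1/2}\ip w{kw}^{1/2}.
\]
\end{lemma}

\begin{proof}
Translate so that $c=0$. The Laguerre polynomials $\mathcal L_l(s)=\sum_j\binom lj(-s)^j/j!$ satisfy $|\mathcal L_l(2t)|\le e^t$ for $t\ge0$, and their generating function gives $\frac23\sum_{l\ge0}3^{-l}\mathcal L_l(2t)=e^{-t}$; see \cite{Sz}. So $g=\frac23e^{-t}\sum_{l\le m}3^{-l}\mathcal L_l(2t)$ is uniformly within $3^{-m-1}$ of $F_0=e^{-2t}$. The coefficient of $e^{-t}(-t)^j/j!$ in $g$ is a partial sum of the positive series $\frac23\sum_l3^{-l}2^j\binom lj=1$. Summing \eqref{eq:radial} over $j\le m$ gives $\|g\|_H^2\le\binom{d/2+m}m$. Now apply \eqref{eq:CS}.
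\end{proof}

\begin{theorem}\label{thm:kernel}
There are absolute constants $c,C>0$ such that, for all $d\ge1$, $L\ge1$ and $0<\delta\le1/16$,
\[
c\exp\Big(-\frac{CL}{\log(2+d/L)}\Big)\le\cE_{\Kb}(\lambda;d,\delta)\le\frac2\delta\exp\Big(-\frac{cL}{\log(2+d/L)}\Big).
\]
The upper bound also holds for $\cE_P$.
\end{theorem}

\begin{proof}
By \eqref{eq:reduce} and Lemmas \ref{lem:w} and \ref{lem:laguerre},
\[
\varepsilon_A(\lambda)\le\frac1\delta\Big(3^{-m-1}+\binom{d/2+m}m^{1/2}\lambda^{1/4}\Big).
\]
Take $m=\lfloor m_0\rfloor$ with $m_0=cL/\log(2+d/L)$. For small $c$, the logarithm of the binomial coefficient is at most
\[
m_0\log\Big(e+\frac{ed}{2m_0}\Big)\le cL\big(2+2\log(e/c)\big)\le L/4 .
\]
Both terms in the bracket are then at most $e^{-m_0}$. The lower bound is proved in Section \ref{ex:spheres}.
\end{proof}

Lemma \ref{lem:laguerre} also gives a bound for reference sets with no spectral cutoff and no assumption on $f$. Put $b=a-\one/N$ and $h=\ip b{kb}^{1/2}$. Up to a normalizing factor, $h$ is the $L^2(\R^d)$ distance between the heat released from the weighted reference points and the heat released from all of the data. It does not involve the labels.

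\begin{corollary}\label{cor:reference}
For every division of $Z$ into $X$ and $Y$,
\[
\frac{|\MMD_a^2-\MMD^2|}{N}\le4\inf_{m\ge0}\Big(3^{-m}+\binom{d/2+m}m^{1/2}h\Big)\le C_d\,h\log^{d/4}(e+1/h).
\]
\end{corollary}

\begin{proof}
The left side is $n^{-2}|\ip b{(ku)^2}|$, with $\|u\|_1=2n$ and $\|b\|_1\le2$. Use \eqref{eq:reduce} and Lemma \ref{lem:laguerre}, and then take $m=\lceil\log(e+1/h)\rceil$.
\end{proof}

We turn to the lazy walk. The dimension entered above because a product of two Gaussians carries the factor $e^{-|x|^2}$, while elements of $H$ carry $e^{-|x|^2/2}$. By \eqref{eq:radial}, the extra factor is expensive to approximate. Dividing by the degree cancels it exactly. Moreover, high frequency vectors of $P$ live where the degree is nearly constant, so for them this division changes almost nothing. The next lemma carries out the division.

\begin{lemma}\label{lem:division}
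Let $0<\delta\le1$, and let $\nu$ be a positive measure on $\R^d$ of mass at most $1$. Put $\Delta(x)=\int k(x,y)\,d\nu(y)$ and $S=\{\Delta\ge\delta/2\}$. For every $c\in\R^d$ and integer $m\ge2$, there is $g\in H$ with
\[
\sup_S|F_c/\Delta-g|\le e^{-m},\qquad\|g\|_H\le m^{Cm},
\]
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\delta$. For a power series $p(x)=\sum_j\ip{p_j}{x^{\otimes j}}$ with symmetric $p_j$, put $[p]_r=\sum_jr^j\|p_j\|$. Then $|p(x)|\le[p]_{|x|}$. Symmetrizing a tensor does not increase its norm, so $[pq]_r\le[p]_r[q]_r$. By \eqref{eq:H},
\begin{equation}\label{eq:poly}
\|e^{-|x|^2/2}p\|_H\le\sqrt{(\deg p)!}\;[p]_1 .
\end{equation}

\emph{Covering $S$.} Let $R_0=\sqrt{2\log(4/\delta)}$. For $x\in S$ we have $\nu(B(x,R_0))\ge\Delta(x)-\delta/4\ge\delta/4$. A maximal subset of $S$ with pairwise distances above $2R_0$ therefore has at most $J=\lfloor4/\delta\rfloor$ points, and the balls of radius $R=2R_0$ around them cover $S$. Put $\Gamma=16\cdot3^{2^J}$. While two centers are closer than $\Gamma R$, discard one of them and multiply $R$ by $\Gamma+1$. We end with a cover of $S$ by at most $J$ balls of a common radius $1\le R\le C$, whose centers are at least $\Gamma R$ apart.

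\emph{Approximating on one ball.} Translate one center to the origin. Then $F_c/\Delta=e^{-|x|^2/2}\,U/V$, where
\[
U(x)=e^{2x\cdot c-|c|^2},\qquad V(x)=\int e^{x\cdot y-|y|^2/2}\,d\nu(y).
\]
No power of $|x|^2$ remains in these functions. In every dimension, $[U]_r\le e^{r^2}$ and $[V]_r\le e^{r^2/2}$. On $S\cap B(0,R)$ we have $\delta/2\le V\le V_*:=e^{R^2/2}$, so the series
\[
\frac UV=\frac U{V_*}\sum_{j\ge0}\Big(1-\frac V{V_*}\Big)^j
\]
converges there with ratio at most $1-\delta/(2V_*)$. Its first $Cm$ terms give error at most $e^{-m}/(4J)$, and their sum has $[\,\cdot\,]_{2R}\le e^{Cm}$. Dropping the homogeneous parts of degree above $l$ changes this sum by at most $2^{-l}e^{Cm}$ on $B(0,R)$. We obtain a polynomial $p$ with
\[
\deg p\le C_1m,\qquad[p]_{2R}\le e^{C_1m},\qquad|p-U/V|\le e^{-m}/(2J)\ \text{ on }S\cap B(0,R).
\]

\emph{Suppressing the other balls.} List the other centers as $y_1,y_2,\dots$ in order of increasing norm, and put
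\[
\ell(x)=\prod_j\Big(1-\frac{x\cdot y_j}{|y_j|^2}\Big)^{2^j}.
\]
Then $\deg\ell\le2^J$ and $[\ell]_1\le C$. On $B(0,R)$ we have $|\ell-1|\le(1+1/\Gamma)^{2^J}-1\le1/16$. On $B(y_j,R)$, the $j$th linear factor has modulus at most $R/|y_j|$, the earlier ones at most $3|y_j|/R$, and the later ones at most $3$. The earlier exponents sum to $2^j-2$, so there
\[
|\ell|\le3^{2^J}\frac{R^2}{|y_j|^2}\le\frac R{16|y_j|}.
\]
We amplify with the majority polynomial $q(s)=\sum_{l=M}^{2M-1}\binom{2M-1}ls^l(1-s)^{2M-1-l}$. It satisfies $q(s)+q(1-s)=1$, and $|q(s)|\le(8|s|)^M$ for $|s|\le1$. Hence
\begin{align*}
|p\,q(\ell)-p|&\le e^{C_1m}2^{-M}&&\text{on }B(0,R),\\
|p\,q(\ell)|&\le(2e|y_j|)^{C_1m}\Big(\frac R{2|y_j|}\Big)^M\le(2eR)^{C_1m}2^{-M}&&\text{on }B(y_j,R),
\end{align*}
provided $M\ge C_1m$. Both bounds are at most $e^{-m}/(2J)$ when $M=C_2m$ with $C_2$ a large integer.

The polynomial $p\,q(\ell)$ has degree at most $Cm$ and $[p\,q(\ell)]_1\le e^{Cm}$. By \eqref{eq:poly}, the function $e^{-|x|^2/2}p\,q(\ell)$ has $H$-norm at most $m^{Cm}$. Let $g$ be the sum of these functions over all of the balls. At each point of $S$, the error consists of at most $J+1$ terms of size at most $e^{-m}/(2J)$.
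\end{proof}

\begin{theorem}\label{thm:lazy}
For every $0<\delta\le1/16$ there are $c_\delta,\lambda_\delta>0$ such that, for $\lambda\le\lambda_\delta$,
\[
\exp\Big(-\frac{10L}{\log L}\Big)\le\cE_P(\lambda;\infty,\delta)\le\exp\Big(-\frac{c_\delta L}{\log L}\Big).
\]
On the other hand, $\cE_P(\lambda;\infty,0)\ge1/35$ for every $\lambda>0$.
\end{theorem}

\begin{proof}
Let $\nu$ give mass $(k\one)_y/N^2$ to each $y\in Z$, so that $\Delta(z)=D_z/N^2$ on the data. Put $\delta_*=\dm/N^2\in[\delta,1]$, and take $g$ from Lemma \ref{lem:division}. If $\theta_z\le1/2$, then $z\in S$ and $\delta_*/\Delta(z)=1/(1-\theta_z)$, so $|F_c(z)-\delta_*g(z)|\le e^{-m}+2\theta_z$. If $\theta_z>1/2$, we use $|F_c(z)-\delta_*g(z)|\le1+\|g\|_H$. In both cases
\[
|F_c(z)-\delta_*g(z)|\le e^{-m}+4m^{Cm}\theta_z .
\]
Let $w$ be a unit vector in the range of $\Pi_\lambda^P$. Lemma \ref{lem:w} gives $\sum_z\theta_z|w_z|\le\sqrt{N\lambda}$ and $\ip w{kw}\le N\sqrt\lambda$. With \eqref{eq:CS}, this yields
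\[
|\ip w{F_c}|\le\sqrt N\big(e^{-m}+5m^{Cm}\lambda^{1/4}\big).
\]
By \eqref{eq:reduce}, $\varepsilon_P(\lambda)\le\delta^{-1}(e^{-m}+5m^{Cm}\lambda^{1/4})$. The choice $m=\lfloor L/(8C\log L)\rfloor$ makes $m^{Cm}\le e^{L/8}$ and proves the upper bound. The two lower bounds are proved in Sections \ref{ex:two} and \ref{ex:many}.
\end{proof}

These arguments apply to individual eigenvectors as well. Taking $v_1=\psi_i/\sigma_i$ and $v_2=\psi_j/\sigma_j$ in \eqref{eq:reduce} gives, in every dimension,
\[
\sqrt N\,\|\Pi_\lambda^P(\psi_i\psi_j)\|\le\frac{N^2}{\sigma_i\sigma_j}\exp\Big(-\frac{c_\delta L}{\log L}\Big)
\]
whenever $\dm\ge\delta N^2$ and $\lambda\le\lambda_\delta$. With the median bandwidth we may take $\delta=1/16$. One bound with absolute constants then holds for all data sets.

\section{Examples and Sharpness}\label{sec:examples}

We describe most of the examples by weighted models. A \emph{model} is a finite set of types $j$ with probabilities $\mu_j>0$, centers $c_j\in\R^d$, factors $\phi_j\in(0,1]$ and mean labels $\bar u_j\in[-1,1]$, where $\sum_j\mu_j\bar u_j=0$. Different types may share a center. On $L^2(\mu)$ define
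\[
(Tw)_i=\sum_j\phi_i\phi_jk(c_i,c_j)w_j\mu_j,\qquad\delta_*=\max T^2\one,\qquad F=\frac{(T\bar u)^2}{\delta_*},
\]
and put $\Kb_*=T^2/\delta_*$ and $P_*=\Kb_*+\diag(\one-T^2\one/\delta_*)$. The factors $\phi_j$ describe the known effect of high dimensional noise on a Gaussian kernel \cite{EK,LCK}.

\begin{lemma}\label{lem:model}
Every model is realized by a sequence of data sets with $\dm/N^2\to\delta_*$ and
\[
\liminf_{N\to\infty}\varepsilon_A(\lambda)\ge|\ip wF_\mu|-\|F\|_\infty\sqrt{\ip w{A_*w}_\mu/\lambda}
\]
for $A\in\{\Kb,P\}$ and all $w$ with $\|w\|_{L^2(\mu)}\le1$. If every $\phi_j=1$, the data lie in $\R^d$.
\end{lemma}

\begin{proof}
Take $(\mu_j+o(1))N$ points of type $j$, and assign a fraction $(1+\bar u_j)/2+o(1)$ of them to $X$. Place each such point $z$ at $c_j+\sqrt{2\log(1/\phi_j)}\,e_z$, where the $e_z$ are orthonormal and orthogonal to $\R^d$. Distinct points of types $i$ and $j$ have kernel value $\phi_i\phi_jk(c_i,c_j)$, and the diagonal contributes at most $1/N$ to $k/N$. So $ku/N$, $kw/N$ and $D/N^2$ converge uniformly to $T\bar u$, $Tw$ and $T^2\one$. It remains to pass to the limit in
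\[
|\ip wg|\le\|w\|\,\|\Pi^A_\lambda g\|+\|g\|\,\|(I-\Pi_\lambda^A)w\|,\qquad\|(I-\Pi^A_\lambda)w\|^2\le\ip w{Aw}/\lambda,
\]
with $g=(ku)^2/\dm$.
\end{proof}

\subsection{Points on a large circle}\label{ex:circle}

Take $M$ equally spaced points, with angles $\vartheta$, on a circle of radius $R$ in $\R^2$. The kernel is circulant, so $P=\Kb$ and $\cos j\vartheta$ is an eigenvector. As $M\to\infty$, its eigenvalue for $k/\sigma_1$ tends to
\[
\int_{-\pi}^\pi\cos(j\vartheta)\,e^{-R^2(1-\cos\vartheta)}d\vartheta\Big/\int_{-\pi}^\pi e^{-R^2(1-\cos\vartheta)}d\vartheta .
\]
This tends to $e^{-\omega^2/2}$ as $R\to\infty$ with $j/R\to\omega$. A product $\cos j\vartheta\cos l\vartheta$ has at least a third of its energy on $\cos(j+l)\vartheta$. So $\omega_i+\omega_j$ in Theorem \ref{thm:triangle} cannot be replaced by any smaller multiple of it.

Now repeat each point many times, with mean label tending to $\cos j\vartheta$. In the limit, $(ku)^2/\dm$ has the component $\frac12e^{-\omega^2}\cos2j\vartheta$, whose eigenvalue for $P$ is $e^{-4\omega^2}$. Taking $e^{-4\omega^2}$ just below $\lambda$ gives $\cE_A(\lambda;2,0)\ge\lambda^{1/4}/\sqrt8$. This completes Theorem \ref{thm:fixed}. The same component carries a third of the energy of $f$, so any bound relative to $\|f\|$ must depend on the size $\tau$ of the statistic.

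\subsection{Concentric spheres}\label{ex:spheres}

Let $\nu$ be a finitely supported signed measure on $\R^d$ of total variation $1$. Form a model with $\phi\equiv1$ and three parts of mass $1/3$: the origin with mean label $1$, a distant point with mean label $-1$, and $|\nu|$ with mean label $0$. Let $w$ be the sign of $\nu$ on the third part and zero elsewhere. Then $1/9\le\delta_*\le1$, $|T\bar u|\le1/3$ and $|Tw|\le\frac13\sup|k\nu|$, where $k\nu=\int k(\cdot,y)\,d\nu(y)$. Sending the distant point to infinity in Lemma \ref{lem:model} gives, for $\delta\le1/16$,
\begin{equation}\label{eq:test}
\cE_{\Kb}(\lambda;d,\delta)\ge\frac1{27}\Big|\int e^{-|x|^2}d\nu\Big|-\frac{\sup|k\nu|}{9\sqrt\lambda}.
\end{equation}
By the law of large numbers in $H$ and by scaling, \eqref{eq:test} holds for every $\nu$ of total variation at most $1$.

Suppose first that $d/L\ge e^{10}$. Let $\varsigma_j$ be the uniform probability measure on the sphere $|x|^2=2j$, and take
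\[
\nu=(1+e)^{-m}\sum_{j=0}^m(-1)^j\binom mje^j\varsigma_j,\qquad\text{so that}\qquad\int e^{-|x|^2}d\nu=\Big(\frac{1-e^{-1}}{1+e}\Big)^m\ge6^{-m}.
\]
The moments $M_i=\int e^{-t}(t^i/i!)\,d\nu$ vanish for $i<m$, and $\sum_i|M_i|\le1$. The function $k\nu$ is radial, and the norms in \eqref{eq:radial} increase with the index. Therefore
\[
\sup|k\nu|^2\le\|k\nu\|_H^2=\sum_{i\ge m}M_i^2\binom{d/2+i-1}i^{-1}\le\Big(\frac{2m}d\Big)^m .
\]
Choose $m=\lceil10L/\log(d/L)\rceil\le2L$. Then $d/(72m)\ge\sqrt{d/L}$, so $(d/72m)^m\ge e^{5L}\ge36/\lambda$. Now \eqref{eq:test} gives $\cE_{\Kb}\ge6^{-m}/54$.

If $d/L<e^{10}$, take $d\nu=\cos(\omega x)\gamma(x)\,dx$ on a line through the origin. Gaussian integration gives $\sup|k\nu|\le e^{-\omega^2/4}$ and $\int e^{-x^2}d\nu=3^{-1/2}e^{-\omega^2/6}$. With $e^{-\omega^2/12}=\sqrt\lambda/12$, \eqref{eq:test} gives $\cE_{\Kb}\ge c\lambda$. The two cases complete Theorem \ref{thm:kernel}.

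\subsection{Two noisy clusters}\label{ex:two}

Here we tune the noise so that all degrees are equal, which removes the advantage of the lazy walk. Let $m$ be large and $\eta=e^{-7m}$. The centers lie on a line. There are two heavy types at $\pm1$, with weights $\nu_\pm=1/2$ and mean labels $\pm1$. There are also light types at $c_j=j/m$ for $|j|\le m$, with mean label $0$ and weights $\nu_j=\eta\pi_j$, where $\pi_j=4^{-m}\binom{2m}{m+j}$. On $[-1,1]$,
\[
G(c):=\int k(c,y)\,d\nu(y)=e^{-(1+c^2)/2}\cosh c+O(\eta)\in[1/2,1].
\]
Put $\phi=1/(2G)$ and $\mu=G\nu/s$, where $s=\int G\,d\nu\in[1/2,1)$. Then
\[
(4sTw)(c)=\frac1{G(c)}\int k(c,y)w(y)\,d\nu(y).
\]
Hence $T\one$ is constant, $\delta_*=(4s)^{-2}>1/16$ and $P_*=(4sT)^2$. Also $F(c)=e^{-1-c^2}\sinh^2c/G(c)^2\le1$.

Let $w_j=(-1)^je^{c_j^2/2}/(3\sqrt\eta)$ on the light types and $w=0$ on the heavy ones, so that $\|w\|^2_{L^2(\mu)}\le2e/9<1$. We use the identity
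\begin{equation}\label{eq:diff}
\sum_j(-1)^j\pi_je^{\zeta c_j}=(-1)^m\sinh^{2m}\Big(\frac\zeta{2m}\Big),\qquad\zeta\in\mathbb C .
\end{equation}
With $\zeta=c\in[-1,1]$ it gives $|4sTw|\le\sqrt\eta\,m^{-2m}$, and so $\ip w{P_*w}_\mu^{1/2}\le\sqrt\eta\,m^{-2m}$. On the other hand, since $\sinh^2/\cosh=\cosh-\sech$,
\[
\ip wF_\mu=\frac{\sqrt\eta}{3s\sqrt e}\Big(\sum_j(-1)^j\pi_j(\cosh c_j-\sech c_j)+O(\eta)\Big).
\]
The $\cosh$ term is at most $m^{-2m}$ in modulus, by \eqref{eq:diff}. For the other term, use $\sech c=\frac12\int e^{i\xi c}\sech(\pi\xi/2)\,d\xi$ and \eqref{eq:diff} with $\zeta=i\xi$:
\[
\sum_j(-1)^j\pi_j\sech c_j=\int_0^\infty\sin^{2m}\Big(\frac\xi{2m}\Big)\sech\Big(\frac{\pi\xi}2\Big)d\xi\ge\int_{\pi m/2}^{\pi m}2^{-m}e^{-\pi^2m/2}d\xi\ge e^{-6m}.
\]
Lemma \ref{lem:model} now gives, with an absolute constant $c_0>0$,
\[
\cE_P(\lambda;\infty,1/16)\ge e^{-7m/2}\big(c_0e^{-6m}-m^{-2m}e^{L/2}\big).
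\]
For $m=\lceil L/\log L\rceil$ we have $m^{-2m}e^{L/2}=e^{-(3/2+o(1))L}$. The right side then exceeds $e^{-10L/\log L}$ for large $L$, which is the first lower bound in Theorem \ref{thm:lazy}. In particular, no positive power of $\lambda$ bounds the residual uniformly in the dimension.

\subsection{Many distant clusters}\label{ex:many}

Finally, we show that the degree condition is needed, even when all degrees are nearly equal. Let $M$ be large and even. Take equally likely types $(l,i)$ with $1\le l\le M$ and $i\in\{1,2,3\}$. Put $\alpha_i=i/4$ and $\beta_i=1-\alpha_i$. Type $(l,i)$ has factor $\alpha_i$, mean label $(-1)^l$, and center $r_ie_l\in\R^M$, where
\[
e^{-r_i^2/2}=\frac{\beta_i}{\alpha_i\sqrt M}.
\]
Since $r_i^2=\log M+O(1)$, the differences $r_i-r_{i'}$ tend to zero. The model kernel between $(l,i)$ and $(l',i')$ is thus $\alpha_i\alpha_{i'}(1+o(1))$ if $l=l'$, and $\beta_i\beta_{i'}/M$ otherwise. For bounded $w$,
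\[
(MTw)(l,i)=\frac{\alpha_i}3\sum_{i'}\alpha_{i'}w(l,i')+\frac{\beta_i}{3M}\sum_{l',i'}\beta_{i'}w(l',i')+o(1).
\]
It follows that $MT\one\to1/2$ and $F(l,i)\to\alpha_i^2$ uniformly. The unit vector $w(l,\cdot)=(1,-2,1)/\sqrt2$ is orthogonal to both $\alpha$ and $\beta$, so $\ip w{P_*w}_\mu\to0$. However, $\ip wF_\mu\to1/(24\sqrt2)>1/35$. Lemma \ref{lem:model} completes the proof of Theorem \ref{thm:lazy}.

\section{Conclusions}

For the Gaussian kernel, the product conjecture of \cite{C} needs no manifold. It holds on every data set in fixed dimension, with the same addition rule for frequencies as on the circle. Uniformly in the dimension, it fails for the kernel matrix, and it holds for the lazy walk under a degree condition that cannot be dropped.

The high dimensional rates are sharp only up to the constants in their exponents, and our proof gives a very small $c_\delta$ in Theorem \ref{thm:lazy}. It would be useful to find the true dependence on $\delta$. Two further questions are how much of Theorem \ref{thm:triangle} survives when $d$ is replaced by an intrinsic dimension, and whether it extends to the anisotropic kernels of \cite{CCC}.

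\end{document}
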